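\documentclass[oneside,reqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fP}{\bm{P}}
\newcommand{\fxi}{\bm{\xi}}
\newcommand{\tv}{\tilde v}
\newcommand{\hxi}{\hat\xi}
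\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A criterion for equilibrium with stochastic liquidity]{Kyle's Model with
Stochastic Liquidity: A Necessary and Sufficient Condition for Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the existence of equilibrium in the single-asset,
continuous-time Kyle model with a publicly observed stochastic noise volatility
$\sigma$. The fundamental value $\tv$ is any integrable, nonconstant random
variable independent of the noise and of public information. The public
filtration may have jumps and the horizon may be random or infinite, provided
that noise trading starts at once and the market stays open only while it may
continue. An equilibrium with finite expected profit given $\tv$ exists if and
only if $\sup\E\int\sigma_t\theta_t\,dt<\infty$, the supremum being taken over
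publicly adapted $\theta$ with $\int\theta_t^2\,dt\le1$. If also
$\E[|\tv|\sqrt{\log(1+|\tv|)}]<\infty$, all equilibria have the same profit and
the same law of prices. For some strictly positive, square-integrable $\sigma$ on
a fixed horizon, the insider almost surely leaves part of her information
unrevealed.
\end{abstract}

\maketitle

\section{Introduction}

In the model of Kyle \cite{kyle}, a trader who knows the liquidation value $\tv$
of an asset hides her orders among those of noise traders. A competitive market
maker sees only the total order flow $Y$ and quotes the conditional expectation
of $\tv$. If $\tv$ is standard normal and the noise has constant volatility
$\sigma$ on $[0,T]$, the equilibrium price follows
\[
dP_t=\lambda\,dY_t,\qquad 1/\lambda=\sigma\sqrt T .
\]
The number $\sigma\sqrt T$ is both the depth of the market and the insider's
expected profit. When $\sigma$ is a stochastic process, the insider can wait for
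periods of heavy noise trading, and $\sigma\sqrt T$ is replaced by
\begin{equation}\label{ell0}
\ell=\sup\Big\{\E\int_0^T\sigma_t\theta_t\,dt:\ \theta\text{ publicly adapted},\
\int_0^T\theta_t^2\,dt\le1\Big\}.
\end{equation}
We show that an equilibrium exists exactly when $\ell$ is finite.

\subsection{Literature review}
Back \cite{back} treated non-Gaussian values, Back and Pedersen \cite{bp} treated
deterministic time-varying noise, and \cite{bcel} recast the constant-volatility
model in terms of optimal transport. Stochastic noise volatility is due to
Collin-Dufresne and Fos \cite{cdf}, who work with a Gaussian value and obtain the
price impact from a singular backward stochastic differential equation (BSDE).

Our starting point is the main theorem of Ekren, Mostowski and \v Zitkovi\'c
\cite{emz}. It gives an equilibrium on a fixed horizon, with Brownian public
information, when $\tv$ is square integrable with an absolutely continuous law
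and $\sigma=LJ$. Here $L$ is the stochastic exponential of a BMO martingale, and
$J$ is bounded, bounded away from zero, and has a H\"older seminorm with all
exponential moments.

Ekren, Nikitopoulos and Vy \cite{env} study several assets with a Gaussian prior.
They introduce the variational problem \eqref{ell0}, in matrix form, together
with its dual. For volatilities bounded above and below they find a local
martingale dual optimizer. They construct an equilibrium under a \emph{martingale
dual condition}, which requires the optimizer to be an interior, true martingale
with a positive terminal value. For one asset with general stochastic volatility
they rely on \cite{emz} to verify this condition.

Random horizons with nonrandom noise intensity are studied in
\cite{bb,cs,cdfo,cetin}. In particular, \c Cetin \cite{cetin} treats an
exponential horizon and a large class of square-integrable values. The
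continuous-time uniqueness results that we know of restrict the form of the
pricing rule \cite{back,cho,cd}; see \cite{mt} for the one-period model.

\subsection{Our contributions}
Theorem \ref{thm:main} replaces the hypotheses of \cite{emz} on $\sigma$ by the
condition $\ell<\infty$ and proves that this condition is necessary. Here an
equilibrium is required to have finite expected profit given $\tv$. We assume
only that $\tv$ is integrable and nonconstant, and that noise trading starts at
once and is not known to have ended while the market is open. The value may have
atoms, $\sigma$ may jump or vanish, and the horizon may be a public stopping
time. The condition $\ell<\infty$ does not involve the law of $\tv$. It follows
from $\E(\int\sigma^2dt)^{1/2}<\infty$, but is strictly weaker.

Theorem \ref{thm:unique} adds uniqueness when
$\E[|\tv|\sqrt{\log(1+|\tv|)}]<\infty$, which is exactly when the unconditional
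expected profit is finite. It allows general path-dependent pricing rules and
semimartingale strategies, and shows that all equilibria share the same profit
and the same law of prices. In particular, the equilibria of \cite{cdf} and
\cite{emz} are unique in this sense. We do not prove uniqueness for heavier
tails, and we treat one asset only.

The main obstacle is that the depth $1/\lambda$ need not be a martingale. We show
that it is a uniformly integrable martingale up to each time at which a fixed
fraction $u<1$ of the private information has been used, and that this is enough.
The difference is visible in Brownian markets on a fixed horizon. Every positive
local martingale is the depth for some $\sigma$, and full revelation can fail
with probability one (Proposition \ref{pro:any}). For continuous $\sigma$ bounded
above and below, a square-Dini condition is the exact requirement on a
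deterministic modulus of continuity at maturity that keeps $\lambda$ from
exploding (Proposition \ref{pro:dini}).

Several ingredients are borrowed. The state variable $\int\lambda\,dY$, the form
of the price and the decomposition of wealth come from \cite{emz}, which builds
on \cite{back,cdf}. Problem \eqref{ell0} comes from \cite{env}. It is also an
optimal consumption problem, and for such problems finiteness of the value
functions is known to be the natural hypothesis \cite{most}. Lemma
\ref{lem:upper} is a stochastic-liquidity version of the extremal property of
Bass martingales \cite{demeyer,bbhk}. The perturbation in subsection
\ref{su:rule} is a form of Minty's argument \cite{minty}.

\subsection{Organization of the paper}
Section \ref{s:setup} sets up the model, builds the candidate equilibrium and
states the theorems. Section \ref{s:examples} contains examples, and Section
\ref{s:proofs} proves the results of Section \ref{s:setup}.

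\section{Problem setup and the main result}\label{s:setup}

\subsection{The probabilistic setup}
Public information is a filtration $\bG=(\cG_t)_{t\ge0}$ on a complete
probability space. It satisfies the usual conditions, and $\cG_0$ is trivial. The
space also carries a Brownian motion $B$, a random variable $\tv$ with law $\nu$,
and a possibly constant random variable $\chi$ that the insider may use to
randomize. We assume that $\cG_\infty$, $B$, $\tv$ and $\chi$ are independent.

Let $\bF$ be the usual augmentation of $\cG_t\vee\sigma(\tv,\chi,B_s:s\le t)$.
For a filtration $\bH$, let $\bar\bH$ be the usual augmentation of
$\cH_t\vee\cG_\infty$. By independence, $\bG$-martingales are $\bF$-martingales,
$B$ is an $\bar\bF$-Brownian motion, and $[L,B]=0$ for every
$\bG$-semimartingale $L$. Throughout, $\zeta$ denotes a standard normal variable.

The horizon $T$ is a $\bG$-stopping time with values in $(0,\infty]$. A process
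is a \emph{semimartingale on $[0,T)$} if it agrees with a semimartingale on each
$[0,S_n\wedge T)$, for some increasing stopping times with $\lim S_n\ge T$.
Integrals and brackets of such processes are defined on $[0,T)$ by localization.

\subsection{The model}
The market is open on $[0,T)$ and has three kinds of participants.
\begin{itemize}
\item The noise traders' cumulative demand is $Z=\int_0^\cdot\sigma_t\,dB_t$,
where $\sigma\ge0$ is $\bG$-progressive and vanishes on $[T,\infty)$. We write
$A_t=\int_0^t\sigma_s^2\,ds$.
\item The insider has the filtration $\bF$ and chooses her cumulative demand $X$.
\item The market maker observes $\bG$ and $Y=X+Z$. The usual augmentation of the
resulting filtration is $\bF^m$.
\end{itemize}

\begin{definition}
A \textbf{strategy} is an $\bF$-semimartingale $X$ with $X_0=0$ that does not
jump at $T$ and is constant afterwards. It is \textbf{regular} if
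$dX_t=\sigma_t\alpha_t\,dt$ for a progressive $\alpha$ with
$\int_0^t\alpha_s^2\,ds<\infty$ for all $t<T$.
\end{definition}

\begin{definition}
Let $(\mathcal D_t)$ be the canonical filtration on the space of c\`adl\`ag
paths $y$. A \textbf{pricing rule} is a real-valued
$(\cG_t\otimes\mathcal D_t)$-progressive function $\fP_t(\omega,y)$ such that
$\fP(X+Z)$ is an $\bF$-semimartingale on $[0,T)$ for every regular $X$.

A strategy $X$ is \textbf{$\fP$-admissible} if $P=\fP(X+Z)$ is an
$\bF$-semimartingale on $[0,T)$ and the wealth
\[
\Pi_t(X)=\int_0^t(\tv-P_{s-})\,dX_s-[P,X]_t,\qquad t<T,
\]
is bounded below by an integrable random variable. We put
$\Pi_T(X)=\liminf_{t\uparrow T}\Pi_t(X)$.
\end{definition}

\begin{definition}
A pricing rule $\fP$ and a $\fP$-admissible strategy $X$ form an
\textbf{equilibrium} if
\begin{itemize}
\item[(i)] $\E[\Pi_T(X')\mid\tv]\le\E[\Pi_T(X)\mid\tv]<\infty$ a.s., for every
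$\fP$-admissible $X'$;
\item[(ii)] $\fP_t(X+Z)=\E[\tv\mid\cF^m_t]$ a.s.\ on $\{t<T\}$, for every $t$.
\end{itemize}
\end{definition}

\begin{remark}
In \cite{emz}, $T$ is deterministic, $\bG$ is generated by a Brownian motion $W$,
and the noise has a second component $\int\rho\sigma\,dW$. That component is
public and can be subtracted. Our $\sigma$ and $Y$ are then their
$\sqrt{1-\rho^2}\,\sigma$ and $\hat Y$. Our definitions differ from theirs in
three ways.

First, a pricing rule acts on paths, not on processes. It therefore cannot react
to the law of a deviation, which the market maker does not observe. It has to
produce a semimartingale only for regular strategies; for other strategies this
is part of admissibility.

Second, profits are compared conditionally on $\tv$. Strategies can be pasted
along sets of values of $\tv$, so (i) is the same as maximizing $\E[\Pi_T]$
whenever the maximum is finite.

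Third, there is no trade at $T$ itself, because the price impact may be infinite
there. Remark \ref{rem:close} shows that in the setting of \cite{emz} a closing
trade can be allowed.
\end{remark}

\subsection{Standing assumptions}
\begin{assumption}\label{asm}\
\begin{enumerate}
\item $\tv$ is integrable and not a.s.\ constant.
\item $0<A_t<\infty$ for $0<t<\infty$, and $\P[A_\infty>A_S\mid\cG_S]>0$ on
$\{S<T\}$ for every $\bG$-stopping time $S$.
\end{enumerate}
\end{assumption}

Part (2) says that noise trading starts at once and that the market closes no
later than the moment when it is known to have ended. It holds whenever $\sigma$
is locally square integrable and positive a.e.\ on $[0,T)$. Assumption \ref{asm}
is in force for the rest of the paper.

\subsection{Building blocks of the equilibrium}

\subsubsection{The functions $h$ and $R$}
Let $h$ be the nondecreasing right-continuous function for which $h(\zeta)$ has
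law $\nu$. Put $\phi(x)=\int_0^xh$, let $\phi^c$ be its convex conjugate, and set
\[
R(s,x)=\E[\phi(x+\sqrt s\,\zeta)],\qquad c(\nu)=\E[\zeta h(\zeta)].
\]
We write $R_\xi$ and $R_{\xi\xi}$ for derivatives in the second variable. Thus
$R_\xi(s,x)=\E[h(x+\sqrt s\,\zeta)]$ for $0<s<1$, and we set
$R_\xi(1,\cdot)=\E[\tv]$. By Lemma \ref{lem:gauss} below, $R(1,0)$ is finite,
$c(\nu)\in(0,\infty]$, and
\begin{equation}\label{llog}
c(\nu)<\infty\iff\E\big[|\tv|\sqrt{\log(1+|\tv|)}\big]<\infty .
\end{equation}

For $\nu$-a.e.\ $v$, the set $I_v=\{z:h(z-)\le v\le h(z)\}$ is a point or a
closed interval. Let $b(s,x,v)$ be the mean of $(y-x)/s$ when $y$ has the law
$N(x,s)$ conditioned on $I_v$. If $v$ is not an atom of $\nu$, this is
$(h^{-1}(v)-x)/s$.

\subsubsection{The processes $\Sigma$, $M$ and $\lambda$}
Let $\Theta$ be the set of $\bG$-progressive $\theta\ge0$ that vanish where
$\sigma$ does and satisfy $\int_0^\infty\theta_t^2\,dt\le1$. Then \eqref{ell0}
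reads
\[
\ell=\sup_{\theta\in\Theta}V(\theta),\qquad
V(\theta)=\E\int_0^\infty\sigma_t\theta_t\,dt .
\]
With $\theta\in\Theta$ we associate
\[
\Sigma_t=1-\int_0^t\theta_s^2\,ds,\qquad
\Gamma_u=\inf\{t:1-\Sigma_t\ge u\}\in[0,\infty].
\]

\begin{proposition}\label{pro:M}
Suppose that $\ell<\infty$. Then $V$ has an a.e.\ unique maximizer $\theta$, and
there is a nonnegative c\`adl\`ag $\bG$-supermartingale $M$, with $M_0=\ell$ and
$M=0$ on $[T,\infty]$, such that:
\begin{enumerate}
\item on $[0,T)$, the processes $\Sigma$, $M$ and $M_-$ are positive,
$\theta=\sigma/M$ a.e., and
$M_t\Sigma_t=\E[\int_t^\infty\sigma_s\theta_s\,ds\mid\cG_t]$;
\item for each $u<1$, the stopped process $M^{\Gamma_u}$ is a uniformly
integrable martingale.
\end{enumerate}
Conversely, let $L$ be a nonnegative c\`adl\`ag $\bG$-supermartingale, positive
on $[0,T)$, such that $\sigma/L\in\Theta$ and $V(\sigma/L)=L_0$. Then $\ell=L_0$,
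and $M=L$ a.e.\ on $\{\sigma>0\}$.
\end{proposition}

We call $M$ the \emph{depth} and put $\lambda=1/M$, which is a semimartingale on
$[0,T)$.

\subsubsection{The pricing rule $\fP^*$}
For $t<T$ set
\begin{equation}\label{rule}
\fxi^*_t(y)=\lambda_ty_t-\int_0^ty_{s-}\,d\lambda_s,\qquad
\fP^*_t(y)=R_\xi\big(\Sigma_t,\fxi^*_t(y)\big),
\end{equation}
and set both to $0$ for $t\ge T$. The integral is the pathwise one of \cite{kar}:
the limit of Riemann sums along the successive $2^{-n}$-oscillation times of $y$,
or $0$ if there is no limit. It is progressive, and it equals the It\^o integral
whenever $y$ is replaced by an adapted c\`adl\`ag process.

\subsubsection{The processes $\xi^*$ and $X^*$}
Let $\xi^*$ solve
\begin{equation}\label{sde}
d\xi_t=\theta_t^2\,b(\Sigma_t,\xi_t,\tv)\,dt+\theta_t\,dB_t,\qquad\xi_0=0,
\end{equation}
on $[0,T)$, and put
\begin{equation}\label{Xstar}
X^*_t=\int_0^{t\wedge T}\sigma_s\theta_s\,b(\Sigma_s,\xi^*_s,\tv)\,ds .
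\end{equation}
We write $Y^*=X^*+Z$ and $P^*=\fP^*(Y^*)$, and $\bF^{m*}$ for the corresponding
filtration of the market maker.

\subsection{The main theorem and some properties of the equilibrium}

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, an equilibrium exists if and only if $\ell<\infty$.
In that case $(\fP^*,X^*)$ is an equilibrium, and it has the following
properties.
\begin{enumerate}
\item $\E[\Pi_T(X^*)\mid\tv]=\ell\,\big(R(1,0)+\phi^c(\tv)\big)$.
\item Given $\cG_\infty$, the order flow $Y^*$ has the same law as $Z$. On
$(0,T)$,
\[
d\xi^*_t=\lambda_t\,dY^*_t,\qquad
dP^*_t=\lambda_tR_{\xi\xi}(\Sigma_t,\xi^*_t)\,dY^*_t .
\]
\item On $\{t<T\}$, the law of $\tv$ given $\cF^{m*}_t$ is
$h_\sharp N(\xi^*_t,\Sigma_t)$. As $t\uparrow T$, the price converges to $\tv$ on
$\{\Sigma_T=0\}$, while on $\{\Sigma_T>0\}$ this law has a nondegenerate limit.
\end{enumerate}
\end{theorem}

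\begin{theorem}\label{thm:unique}
Under Assumption \ref{asm}, let $(\fP,X)$ be any equilibrium, and put $Y=X+Z$ and
$P=\fP(Y)$. Then $\E[\Pi_T(X)]=\ell\,c(\nu)$. If $c(\nu)<\infty$, the following
also hold.
\begin{enumerate}
\item Given $\cG_\infty$, the pair $(\tv,(P_t)_{t<T})$ has the same law as
$(\tv,(P^*_t)_{t<T})$. Writing $P=R_\xi(\Sigma,\xi)$, the law of $\tv$ given
$\cF^m_t$ is $h_\sharp N(\xi_t,\Sigma_t)$ on $\{t<T\}$.
\item $\fP(X'+Z)=\fP^*(X'+Z)$, $dA\,d\P$-a.e., for every regular strategy $X'$.
\item $\E[\Pi_T(X)\mid\tv]=\ell\,\big(R(1,0)+\phi^c(\tv)\big)$.
\item If $X$ is regular, then given $\cG_\infty$ the triples $(\tv,P,Y)$ and
$(\tv,P^*,Y^*)$ have the same law on $[0,T)$.
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item Under the hypotheses of \cite{emz}, their $1/\lambda$ is a positive
martingale on $[0,T]$ and $\int_0^T\sigma^2\lambda^2dt=1$. The converse part of
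Proposition \ref{pro:M} identifies it with $M$. Hence $\ell=1/\lambda_0$, and
$(\fP^*,X^*)$ is their equilibrium.
\item The expected profit is the product of $c(\nu)$, which depends only on the
value, and $\ell$, which depends only on liquidity. By \eqref{llog}, an
equilibrium with $\E[\Pi_T]<\infty$ exists if and only if $\ell<\infty$ and
$\E[|\tv|\sqrt{\log(1+|\tv|)}]<\infty$.
\item The proof of necessity does not use (ii). If $\ell=\infty$, the insider can
obtain arbitrarily large expected profits against every pricing rule.
\end{enumerate}
\end{remark}

\section{Examples}\label{s:examples}

\subsection{Existence and nonexistence}
The Cauchy--Schwarz inequality gives the upper bound in
\begin{equation}\label{bounds}
\max\Big\{\int_0^\infty(\E\sigma_t)^2\,dt,\ \int_0^\infty\P[A_\infty>a]^2\,da
\Big\}^{1/2}\le\ell\le\E\sqrt{A_\infty}.
\end{equation}
The lower bounds follow by testing with $\theta_t=f(t)\one_{\{\sigma_t>0\}}$ and
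$\theta_t=\sigma_tf(A_t)$, where $f\ge0$ and $\int f^2\le1$.

\subsubsection{Unbounded volatilities}
Let $T$ be deterministic and finite. Suppose that $\E[\sup_t\sigma_t]<\infty$ and
$\liminf_{t\uparrow T}\sigma_t>0$. Then $\ell<\infty$ by \eqref{bounds}, and all
information is revealed. Indeed, with $m_t=\E[\sup_s\sigma_s\mid\cG_t]$,
Proposition \ref{pro:M}(1) gives $M_t\Sigma_t\le m_t\sqrt{\Sigma_t(T-t)}$. Hence
\[
-\frac{d}{dt}\log\Sigma_t=\frac{\sigma_t^2}{M_t^2\Sigma_t}
\ge\frac{\sigma_t^2}{m_t^2\,(T-t)},
\]
and so $\Sigma_T=0$. This covers the square root of a CIR process with positive
initial value and positive drift at zero, without the truncation or the Feller
condition used in \cite{emz}. It also covers the exponential of any continuous
Gaussian process, however rough.

\subsubsection{A continuous volatility with no equilibrium}
Let $\sigma_t=\exp(W_t^2)$ on a deterministic horizon, where $W$ is a
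$\bG$-Brownian motion. If $T<1/2$, then $\E[\sup_{t<T}\sigma_t]<\infty$. If
$T\ge1/2$, then
$\ell^2\ge\int_0^{1/2}(1-2t)^{-1}dt=\infty$. So an equilibrium exists if and only
if $T<1/2$.

\subsubsection{An unannounced horizon}
Let $\sigma=\one_{[0,T)}$, let $\bG$ be generated by $\one_{\{T\le t\}}$, and
suppose that $F(t)=\P[T>t]$ is continuous. Then $\ell=\|F\|_{L^2(dt)}$. If this
norm is infinite, use \eqref{bounds}. Otherwise apply the converse part of
Proposition \ref{pro:M} to $L_t=\|F\|_{L^2}\one_{\{t<T\}}/F(t)$. Thus an
equilibrium exists if and only if
\[
\int_0^\infty\P[T>t]^2\,dt<\infty .
\]
In that case $\lambda_t=F(t)/\ell$, in agreement with \cite{cdfo,cetin}. When
$F(t)\sim t^{-1/2}/\log t$, we have $\ell<\infty$ although
$\E\sqrt{A_\infty}=\infty$.

\subsection{The behaviour of the depth}
In this subsection $T=1$ and $\bG$ is generated by a Brownian motion $W$. We use
the logarithmic time $\tau=-\log(1-t)$ and the Brownian motion
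$\tilde W_\tau=\int_0^t(1-r)^{-1/2}\,dW_r$.

\begin{proposition}\label{pro:any}
Let $L$ be a strictly positive $\bG$-local martingale on $[0,1)$ with $L_0=1$.
There is a volatility $\sigma>0$ with $\E[A_1]\le2$ whose depth is $L$. If
$L_{1-}=0$ a.s., then $\sigma$ can be chosen so that $\Sigma_1>0$ a.s.
\end{proposition}

\begin{proof}
Since $L$ converges at $1$, we have $[L]_1<\infty$. Put
$\Sigma_t=(1-t)e^{-[L]_t}$ or, if $L_{1-}=0$, $\Sigma_t=e^{-t-[L]_t}$. In both
cases $L_{1-}\Sigma_1=0$. Let $\theta=(-\dot\Sigma)^{1/2}$ and $\sigma=L\theta$.
Then
\[
L_t\Sigma_t+\int_0^t\sigma_s\theta_s\,ds=1+\int_0^t\Sigma_s\,dL_s .
\]
The right-hand side is an $L^2$-bounded martingale, because
$\int\Sigma^2d[L]\le1/2$. Hence $V(\theta)=1$, and $M=L$ by Proposition
\ref{pro:M}. Finally, $L^2\Sigma+A-\int\Sigma\,d[L]$ is a local martingale and
$\int\Sigma\,d[L]\le1$, so $\E[A_1]\le2$.
\end{proof}

Take $L=\exp(\tilde W_\tau-\tau/2)$. By Theorem \ref{thm:unique}, if
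$c(\nu)<\infty$, then in \emph{every} equilibrium of the resulting market the
market maker is almost surely still uncertain about $\tv$ at maturity.

\begin{proposition}\label{pro:dini}
Let $w:(0,1]\to(0,\infty)$ be nondecreasing with $w(0+)=0$. Consider continuous
volatilities that lie between two positive constants and satisfy
$|\sigma_t-\sigma_{1-}|\le w(1-t)$.
\begin{enumerate}
\item If $\int_0^1w(r)^2\,dr/r<\infty$, then for every such $\sigma$ the depth is
a uniformly integrable martingale on $[0,1)$, and $M_{1-}>0$ a.s.
\item Otherwise there is such a $\sigma$ for which $M_{1-}=0$ a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w_k=w(e^{-k})$. The integral is finite if and only if $\sum w_k^2<\infty$.

(1) Let $g_t=M_t\sqrt{\Sigma_t/(1-t)}$. Compare $\theta$ after time $t$ with the
constant rate $\sqrt{\Sigma_t/(1-t)}$, and use the Cauchy--Schwarz inequality.
This gives
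\[
\E\Big[\frac1{1-t}\int_t^1\sigma_s\,ds\,\Big|\,\cG_t\Big]\le g_t\le
\E\Big[\Big(\frac1{1-t}\int_t^1\sigma_s^2\,ds\Big)^{1/2}\Big|\,\cG_t\Big].
\]
So $g$ lies between the same constants as $\sigma$, and
$|g_t-\sigma_t|\le2w(1-t)$. By It\^o's formula,
\[
dg=g\,\frac{dM}{M}+\frac{g^2-\sigma^2}{2g}\,d\tau .
\]
For $\tau\in[k,k+1]$, both the oscillation of $g$ and the drift are at most
$Cw_k$. The local martingale $m=\int g\,dM/M$ therefore oscillates by at most
$Cw_k$ there. Summing over $k$ gives
$\E[[m]_1-[m]_S\mid\cG_S]\le C\sum w_k^2$ for all stopping times $S\le1$. Thus
$\int dM/M$ is a BMO martingale. Its stochastic exponential $M/\ell$ has a
positive limit, and it is uniformly integrable by \cite[Theorem 2.3]{kaz}.

(2) Let $a_k=\min(1,w_{k+1})/40$, and for $\tau\in[k,k+1]$ put
\[
g=1+a_k\sin^2(\pi\tau)\sin(\tilde W_\tau-\tilde W_k).
\]
Then $dg=\mu\,d\tau+\gamma\,d\tilde W$, where $\mu$ is continuous with
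$|\mu|\le4a_k$ and $\gamma=a_k\sin^2(\pi\tau)\cos(\tilde W_\tau-\tilde W_k)$.
Define $\sigma^2=g^2-2g\mu$. Since $|\sigma^2-1|\le19a_k$, this volatility
belongs to the class considered, with $\sigma_{1-}=1$.

Let $L=\mathcal E(\int(\gamma/g)\,d\tilde W)$ and
$\Sigma=\exp(-\int(\sigma/g)^2d\tau)$. The processes $L\sqrt\Sigma\,e^{\tau/2}$
and $g$ start at $1$ and have the same stochastic logarithm, so they coincide.
Hence $-d\Sigma=(\sigma/L)^2dt$ and $L\Sigma\le2\sqrt{1-t}$. With
$\theta=\sigma/L$, the local martingale $L\Sigma+\int\sigma\theta\,dt$ is bounded
and $L_{1-}\Sigma_1=0$. So $V(\theta)=1$ and $M=L$.

Finally, $\int_0^\infty\gamma^2d\tau=\sum a_k^2U_k$, where the $U_k$ are
positive, independent and identically distributed. This series diverges a.s.,
and therefore $L_{1-}=0$.
\end{proof}

For $w(r)=\log(e/r)^{-\alpha}$ the threshold is $\alpha=1/2$. In case (2) the
martingale dual condition of \cite{env} fails, although there is one asset and
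$\sigma$ is continuous with values in $[1/2,2]$. Indeed, by \cite[Proposition
4.4]{env} and Proposition \ref{pro:M}, that condition would force $M_{1-}>0$.

\section{Proofs}\label{s:proofs}

We first solve the variational problem and then prove the two theorems. For
$\theta\in\Theta$ and Borel $f\ge0$, we will use the change of variables
\begin{equation}\label{cov}
\int_0^\infty f(t)\,\theta_t^2\,dt
=\int_0^1f(\Gamma_u)\one_{\{\Gamma_u<\infty\}}\,du .
\end{equation}

\subsection{Proof of Proposition \ref{pro:M}}
\emph{Existence and uniqueness of a maximizer.} If $\theta,\theta'\in\Theta$,
then $\bar\theta=((\theta^2+\theta'^2)/2)^{1/2}\in\Theta$ and
$(\theta-\theta')^2\le8\bar\theta\,(\bar\theta-(\theta+\theta')/2)$. By the
Cauchy--Schwarz inequality,
\[
\Big(\E\int_0^\infty\sigma_t|\theta_t-\theta'_t|\,dt\Big)^2
\le8\ell\Big(\ell-\frac{V(\theta)+V(\theta')}2\Big).
\]
Every maximizing sequence is therefore Cauchy in $L^1(\sigma\,dt\,d\P)$. Its
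limit $\theta$ lies in $\Theta$ by Fatou's lemma, and it is the only maximizer.

\emph{Positivity.} Suppose that $\theta$ vanishes on a non-null progressive set
$O\subset\{\sigma>0\}$. Then
$\sqrt{1-\eps^2}\,\theta+\eps e^{-t}\one_O$ lies in $\Theta$ and has a larger
value for small $\eps$. Hence $\theta>0$ a.e.\ on $\{\sigma>0\}$.

Let $m$ be the c\`adl\`ag martingale closed by
$\int_0^\infty\sigma\theta\,dt$, and put $N=m-\int_0^\cdot\sigma\theta\,dt$. This
is a nonnegative supermartingale that vanishes on $[T,\infty]$. Let $S$ be the
first time at which $N$ or $N_-$ vanishes. Then $N_S=0$, so $A_\infty=A_S$ a.s.,
and $S\ge T$ by Assumption \ref{asm}(2). Since $N$ vanishes when $\Sigma$ does,
$N$, $N_-$ and $\Sigma$ are all positive on $[0,T)$.

\emph{The first-order condition.} Let $\kappa=\theta^2/\Sigma$ on $[0,T)$ and
$\kappa=0$ afterwards. Take a progressive $g$ with
$|g_t|\le\min(\kappa_t,e^{-t})$. For $|\eps|<1/2$, and with $0/0=0$, put
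\[
\theta^\eps_t=\theta_t\,(1+\eps g_t/\kappa_t)^{1/2}
\exp\Big(-\frac\eps2\int_0^tg_s\,ds\Big).
\]
Then $(\theta^\eps)^2$ is minus the derivative of $\Sigma\exp(-\eps\int g)$, so
$\theta^\eps\in\Theta$. Also $|\partial_\eps\theta^\eps|\le C\theta$, so we may
differentiate $V(\theta^\eps)$ at $\eps=0$. By Fubini's theorem,
\[
0=\E\int_0^\infty\sigma_t\theta_t\Big(\frac{g_t}{\kappa_t}-\int_0^tg_s\,ds\Big)dt
=\E\int_0^\infty g_t\Big(\frac{\sigma_t\theta_t}{\kappa_t}-N_t\Big)dt .
\]
As $g$ is arbitrary, $\sigma\Sigma=\theta N$ a.e.

\emph{The process $M$.} Define $M=N/\Sigma$ on $[0,T)$ and $M=0$ on $[T,\infty]$.
Then $M_0=\ell$, and (1) holds. On $[0,\Gamma_u]$ we have $\Sigma\ge1-u$ and
\[
dM=\frac{dm}{\Sigma}+\frac{\theta\,(\theta N-\sigma\Sigma)}{\Sigma^2}\,dt
=\frac{dm}\Sigma .
\]
So $M^{\Gamma_u}$ is a nonnegative local martingale dominated by
$m^{\Gamma_u}/(1-u)$, which proves (2). We have $\Gamma_u\wedge T\uparrow T$ as
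$u\uparrow1$. By Fatou's lemma $M$ is a supermartingale, and being
right-continuous it is c\`adl\`ag.

\emph{The converse.} For $\theta'\in\Theta$, optional sampling and \eqref{cov}
give $\E\int L\theta'^2dt\le L_0$. Therefore
\[
V(\theta')^2\le L_0\,\E\int_0^T\frac{\sigma_t^2}{L_t}\,dt=L_0^2 .
\]
Thus $\ell=L_0$, and $\sigma/L$ is the maximizer. \qed

\medskip
By (2), $\E[M_{\Gamma_u}]=\ell$ for every $u<1$. Together with \eqref{cov}, this
yields the identity that replaces the martingale property of the depth: for the
maximizer $\theta$ and Borel $f\ge0$,
\begin{equation}\label{key}
\E\int_0^T\sigma_t\theta_t\,f(1-\Sigma_t)\,dt
=\int_0^1\E[M_{\Gamma_u}]f(u)\,du=\ell\int_0^1f(u)\,du .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with two lemmas. Put
\[
k(s,x)=\phi^c(\tv)-\tv x+R(s,x).
\]
In parts (3) and (4) of the first lemma, $\hxi$ is a standard Brownian motion on
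$[0,1]$ with $\tv=h(\hxi_1)$. We write $\hat\cF_u=\sigma(\hxi_r:r\le u)$ and
\[
\hat P_u=R_\xi(1-u,\hxi_u),\qquad b_u=b(1-u,\hxi_u,\tv),\qquad
\pi_u=(\tv-\hat P_u)\,b_u .
\]

\begin{lemma}\label{lem:gauss}\
\begin{enumerate}
\item $R(1,0)$ is finite. The function $R$ is continuous on $[0,1)\times\R$ and
smooth on $(0,1)\times\R$, where $R_s=\frac12R_{\xi\xi}>0$. For each $z$, as
$u\downarrow0$, $R(1-u^2,uz)\to R(1,0)$ and $R_\xi(1-u^2,uz)\to\E[\tv]$.
\item We have $k\ge0$, and $k(0,z)=0$ if $\tv=h(z)$. Moreover
$\E[k(1,0)]=c(\nu)>0$, and \eqref{llog} holds.
\item For $0<u<1$,
\[
\E[b_u\mid\hat\cF_u]=0,\qquad\E|b_u|\le(1-u)^{-1/2},\qquad
\E[\tv b_u\mid\hat\cF_u]=R_{\xi\xi}(1-u,\hxi_u).
\]
If $c(\nu)<\infty$, then $\E[\tv b_u]=c(\nu)$ and
$\E|\tv b_u|\le C(1-u)^{-1/2}$.
\item $\int_0^1\E[\pi_u^-]\,du<\infty$, and
$\int_0^1\E[\pi_u\mid\tv]\,du=k(1,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
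(1) Let $p(s,\cdot)$ be the density of $N(0,s)$. Since
$\P[\zeta>|x|]\le Cp(1,x)$, Fubini's theorem gives $\E|\phi(\zeta)|\le C\E|\tv|$.
For $0<s<1$, the function $p(s,y-x)$ and its derivatives are bounded by a
constant times $p(1,y)$, locally uniformly in $(s,x)$. This gives smoothness and
the heat equation. Continuity at $s=0$ follows from the continuity of $\phi$.
Next, $R_{\xi\xi}(s,x)=s^{-1/2}\E[\zeta h(x+\sqrt s\zeta)]$ is positive because
$h$ is nondecreasing and not constant. The two limits follow by dominated
convergence from
\[
p(1-u^2,y-uz)\le(1-u^2)^{-1/2}e^{z^2/2}\,p(1,y).
\]

(2) The first claims follow from $R(s,\cdot)\ge\phi$ and
$\phi^c(h(z))=zh(z)-\phi(z)$. The variable $\zeta(h(\zeta)-h(0))$ is nonnegative
and not a.s.\ zero. So $c(\nu)>0$, and $c(\nu)$ is finite exactly when
$\E|\zeta h(\zeta)|$ is. One direction of \eqref{llog} follows from
\[
|zv|\le2|v|\sqrt{\log(1+|v|)}+|z|e^{z^2/4}.
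\]
For the other, monotonicity and Markov's inequality give $|h(x)|\le Ce^{x^2}$,
whence $\sqrt{\log(1+|h(x)|)}\le C+|x|$.

(3) Put $\tilde b_u=(\hxi_1-\hxi_u)/(1-u)$. By the definition of $b$, we have
$b_u=\E[\tilde b_u\mid\hat\cF_u,\tv]$, which gives the first three claims. For
the last two, write
\begin{equation}\label{bridge}
\hxi_u=u\hxi_1+G,\qquad\tilde b_u=\hxi_1-\frac{G}{1-u},
\end{equation}
where $G\sim N(0,u(1-u))$ is independent of $\hxi_1$.

(4) Put $\tilde\pi_u=(\tv-\hat P_u)\tilde b_u$, so that
$\pi_u=\E[\tilde\pi_u\mid\hat\cF_u,\tv]$. As $h$ is nondecreasing,
$\tilde\pi_u\ge(h(\hxi_u)-\hat P_u)\tilde b_u$. The two factors on the right are
independent. Also $\E|h(\hxi_u)|\le|h(0)|+\E|\tv|$ and $\E|\hat P_u|\le\E|\tv|$.
Hence $\E[\pi_u^-]\le\E[\tilde\pi_u^-]\le C(1-u)^{-1/2}$.

By \eqref{bridge} and Gaussian integration by parts, with $\tv=h(z)$,
\[
\E[\tilde\pi_u\mid\hxi_1=z]
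=z\big(\tv-R_\xi(1-u^2,uz)\big)+uR_{\xi\xi}(1-u^2,uz)
=-\frac d{du}\,k(1-u^2,uz).
\]
By (1) and (2), the integral of this expression over $(0,1)$ is $k(1,0)$. It
remains to condition on $\tv$.
\end{proof}

Call $\theta\in\Theta$ \emph{tame} if $\theta>0$ a.e.\ on $\{\sigma>0\}$,
$\Sigma>0$ on $[0,T)$, and $\E\int_0^T\sigma\theta\,\Sigma^{-1/2}dt<\infty$. If
$\ell<\infty$, the maximizer is tame by \eqref{key}.

\begin{lemma}\label{lem:hide}
Let $\theta$ be tame. Then \eqref{sde} has a unique strong solution $\xi$ on
$[0,T)$, and the following hold.
\begin{enumerate}
\item On an extension of the probability space there is a Brownian motion $\hxi$,
independent of $\cG_\infty$, with $h(\hxi_1)=\tv$ and $\xi_t=\hxi_{1-\Sigma_t}$.
We use this formula to define $\xi$ for all $t$.
\item Formula \eqref{Xstar}, with $\xi$ in place of $\xi^*$, defines a regular
strategy $X^\theta$ of integrable variation. If $c(\nu)<\infty$, then
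$|\tv|\int|dX^\theta|$ is integrable too.
\item Let $\bK$ be the usual augmentation of
$\cG_\infty\vee\sigma(\xi_s:s\le t)$. Then $Y^\theta=X^\theta+Z$ is a continuous
$\bK$-local martingale with bracket $A$. On $\{t<T\}$, the law of $\tv$ given
$\cK_t$ is $h_\sharp N(\xi_t,\Sigma_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning a normal law on an interval does not increase its variance, so
$-1/s\le\partial_xb\le0$. Picard iteration on each $[0,\Gamma_u]$ then gives a
unique adapted solution of \eqref{sde}.

Apply the Dambis--Dubins--Schwarz theorem in $\bar\bF$. It gives
$\int_0^t\theta\,dB=\beta_{1-\Sigma_t}$ for a Brownian motion $\beta$ independent
of $(\cG_\infty,\tv)$. Let $\hxi$ solve
\[
d\hxi_u=b(1-u,\hxi_u,\tv)\,du+d\beta_u,\qquad\hxi_0=0 .
\]
Given $\tv=v$, this is the equation of a Brownian motion conditioned to end in
$I_v$. Averaging over $v$ shows that $\hxi$ is a Brownian motion with
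$h(\hxi_1)=\tv$. It is a function of $(\beta,\tv)$, so it is independent of
$\cG_\infty$. The process $\hxi_{1-\Sigma}$ solves \eqref{sde}, which proves (1).

Part (2) follows by conditioning on $\cG_\infty$ and using Lemma
\ref{lem:gauss}(3) and tameness. Regularity holds because
$\int_0^{1-\Sigma_t}b_u^2\,du<\infty$ for $t<T$. For (3), note that
$dY^\theta=(\sigma/\theta)\,d\xi$ and that, given $\cG_\infty$, $\xi$ is a
deterministic time change of $\hxi$.
\end{proof}

Until subsection \ref{su:nec}, we assume that $\ell<\infty$ and that $\theta$ is
the maximizer.

\subsubsection{$\fP^*$ is a pricing rule}\label{su:girs}
Let $dX=\sigma\alpha\,dt$ be regular, with $\alpha=0$ after $T$, and let
$S_n=\inf\{t:\int_0^t\alpha_s^2\,ds\ge n\}$. By Girsanov's theorem there is
$\P_n\sim\P$, equal to $\P$ on $\cG_\infty$, under which
$B^n=B+\int_0^{\cdot\wedge S_n}\alpha\,dt$ is an $\bar\bF$-Brownian motion. Since
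$[\lambda,B]=0$, we have $\fxi^*(X+Z)=\int\theta\,dB^n$ on $[0,S_n\wedge T)$.

Under $\P_n$, the process $R_\xi(\Sigma,\int\theta\,dB^n)$ stopped at $\Gamma_u$
is a time change of the Brownian martingale $\E[h(\beta_1)\mid\beta_r]$. It is
continuous and $\bF$-adapted, so it is an $\bF$-semimartingale under $\P$. Hence
$\fP^*$ is a pricing rule.

\subsubsection{An expression for the wealth}
Let $X$ be $\fP^*$-admissible. Put $Y=X+Z$, $\xi=\fxi^*(Y)$, $P=\fP^*(Y)$ and
$K_t=k(\Sigma_t,\xi_t)\ge0$. On $[0,T)$ we have $d\xi=\lambda_-dY+d[\lambda,Y]$.
Since $M\lambda=1$, it follows that
\[
M_-\,d\xi+d[M,\xi]=dY,\qquad\Delta\xi=\lambda\Delta X,\qquad
d[\xi]^c=\lambda^2d[Y]^c .
\]
On $(0,T)$ we have $0<\Sigma<1$. It\^o's formula, the heat equation and the
identity $M\theta^2=\lambda\sigma^2$ give
\begin{align*}
d(MK)&=K_-\,dM+(P_--\tv)\,dY+\tfrac12\lambda R_{\xi\xi}\,(d[Y]^c-dA)
+M\big(\Delta K-(P_--\tv)\Delta\xi\big),\\
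d\Pi&=(\tv-P_-)\,dX-\lambda R_{\xi\xi}\,d[Y,X]^c-M\,\Delta P\,\Delta\xi .
\end{align*}
Adding these and using $[Y]^c-A-2[Y,X]^c=-[X]^c$, we obtain
\[
d(\Pi+MK)=K_-\,dM+(P_--\tv)\,dZ-\tfrac12\lambda R_{\xi\xi}\,d[X]^c
+M\big(\Delta K-(P-\tv)\Delta\xi\big).
\]
The last two terms are nonpositive because $k(s,\cdot)$ is convex.

To integrate from $0$ we need right-continuity of $K$ there. By convexity,
\[
\xi_tR_\xi(\Sigma_t,0)\le R(\Sigma_t,\xi_t)-R(\Sigma_t,0)\le\xi_tP_t .
\]
As $t\downarrow0$, $\xi_t\to0$ and $P_t$ stays bounded. So $K_t\to k(1,0)$ by
Lemma \ref{lem:gauss}(1). Therefore, for $t<T$,
\begin{equation}\label{wealth}
\Pi_t+M_tK_t\le\ell\,k(1,0)+\int_0^tK_{s-}\,dM_s+\int_0^t(P_{s-}-\tv)\,dZ_s .
\end{equation}

\subsubsection{An upper bound for admissible strategies}\label{su:ub}
Let
\[
S_n=n\wedge\Gamma_{1-1/n}\wedge\inf\{t<T:\lambda_t+K_t+|P_t|\ge n\},
\]
so that $S_n\wedge T\uparrow T$. On $\{S_n\ge T\}$ the horizon is finite,
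$\Sigma_T\ge1/n$, and $\lambda$ is bounded. Hence $\xi$, $K$, $P$ and $\Pi$ have
left limits at $T$ on this event. The jump of $\int K_-\,dM$ at $T$ is
$-K_{T-}M_{T-}$, so \eqref{wealth} extends to $t=T$ there, with $M_TK_T=0$.

Stopped at $S_n\wedge T$, the two integrals in \eqref{wealth} add up to an
$\bF$-local martingale. By admissibility, on each event
$\{k(1,0)\le C\}\in\cF_0$ it is bounded below by an integrable variable, and so
it is a supermartingale. Thus
\begin{equation}\label{ub}
\E[(\Pi+MK)_{S_n\wedge T}\mid\tv]\le\ell\,k(1,0).
\end{equation}
Since $MK\ge0$, Fatou's lemma gives $\E[\Pi_T(X)\mid\tv]\le\ell\,k(1,0)$.

\begin{remark}\label{rem:close}
Suppose that $T$ is deterministic and finite and that $M_{T-}>0$ a.s., as in
\cite{emz}. Then $\Sigma_T=0$ by Proposition \ref{pro:M}(1), so $S_n<T$. Allow a
closing order $\Delta X$ at the price $h(\xi_{T-}+\Delta X/M_{T-})$. By
convexity it earns at most $M_{T-}k(0,\xi_{T-})=\lim_n(MK)_{S_n}$. Hence
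\eqref{ub} gives the same upper bound as before.
\end{remark}

\subsubsection{Admissibility and optimality of $X^*$}
By Lemma \ref{lem:hide}, $X^*=X^\theta$ is regular. Moreover
$\fxi^*(Y^*)=\int\lambda\,dY^*=\xi^*$. Hence $P^*_t=\hat P_{1-\Sigma_t}$ and
\[
\Pi_t(X^*)=\int_0^t\sigma_s\theta_s\,\pi_{1-\Sigma_s}\,ds .
\]
The pair $(\tv,\pi)$ is independent of $\cG_\infty$. By \eqref{key} and Lemma
\ref{lem:gauss}(4),
\[
\E\int_0^T\sigma_s\theta_s\,\pi^-_{1-\Sigma_s}\,ds
=\ell\int_0^1\E[\pi_u^-]\,du<\infty ,
\]
so $X^*$ is admissible. In the same way,
\[
\E[\Pi_T(X^*)\mid\tv]=\ell\int_0^1\E[\pi_u\mid\tv]\,du=\ell\,k(1,0).
\]
This is finite and attains the upper bound. We have proved (i) and property (1).

\subsubsection{Rationality of $\fP^*$}
We have $\cF^{m*}_t\subset\cK_t$, and $\xi^*=\fxi^*(Y^*)$ is $\bF^{m*}$-adapted.
So Lemma \ref{lem:hide}(3) gives the conditional law in property (3), and with it
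(ii). The same lemma gives the law of $Y^*$, and It\^o's formula completes the
proof of property (2). The limits in property (3) follow from
$\hat P_u\to\tv$ as $u\uparrow1$ and from the continuity of $\hxi$.

\subsubsection{Necessity of $\ell<\infty$}\label{su:nec}
The next lemma does not assume $\ell<\infty$. It says that no pricing rule can
prevent the insider from earning $c(\nu)V(\theta)$. The extra term $D$ will be
needed for Theorem \ref{thm:unique}.

\begin{lemma}\label{lem:lower}
Let $c(\nu)<\infty$, let $\theta$ be tame, and let $\fP$ be any pricing rule. Let
$D$ be a regular strategy that is also $\bK$-adapted, and put
$P=\fP(Y^\theta+D)$. If $\int_0^T(1+|P_t|)\,|dD_t|$ is bounded, there are
$\fP$-admissible strategies $X^n$ with
\[
\E[\Pi_T(X^n)]\longrightarrow c(\nu)V(\theta)+\E\int_0^T(\tv-P_t)\,dD_t .
\]
\end{lemma}

\begin{proof}
Let $S_n=\inf\{t<T:|P_t|>n\}$. This is a stopping time for both $\bF$ and $\bK$,
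and $S_n\wedge T\uparrow T$. Let $X^n$ be $X^\theta+D$ stopped at $S_n$. This
strategy is regular, and its price agrees with $P$ before $S_n\wedge T$. By Lemma
\ref{lem:hide}(2), its wealth is dominated by an integrable variable, so it is
admissible.

Since $P_t\one_{\{t<S_n\}}$ is $\cK_t$-measurable, Lemma \ref{lem:gauss}(3) gives
\[
\E\int_0^{S_n\wedge T}(\tv-P_t)\,dX^\theta_t
=\E\int_0^{S_n\wedge T}\sigma_t\theta_tR_{\xi\xi}(\Sigma_t,\xi_t)\,dt .
\]
This increases to $c(\nu)V(\theta)$, because
$\E[R_{\xi\xi}(1-u,\hxi_u)]=c(\nu)$ for $0<u<1$. The term involving $D$ converges
by dominated convergence.
\end{proof}

Now let $(\fP,X)$ be an equilibrium, and write $\E[\Pi_T(X)\mid\tv]=J(\tv)$. Not
trading is admissible, so $0\le J<\infty$. Put $O_n=\{v:|v|+J(v)\le n\}$ and
$\nu_n=\nu(\cdot\mid O_n)$. For large $n$, the law $\nu_n$ is nondegenerate and
compactly supported, so $0<c(\nu_n)<\infty$.

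Under $\P[\,\cdot\mid\tv\in O_n]$ we have the same model with prior $\nu_n$. An
admissible strategy of that model, multiplied by $\one_{\{\tv\in O_n\}}$, is
admissible in the original one. So (i) and Lemma \ref{lem:lower}, with $D=0$,
give
\begin{equation}\label{nec}
c(\nu_n)V(\theta)\le\int J\,d\nu_n\le n\qquad\text{for every tame }\theta .
\end{equation}
For any $\theta'\in\Theta$ and $j\ge1$, the process
\[
\theta_t=\tfrac14\Big(\theta'_t\one_{\{t\le j,\ \sigma_t\le j\}}
+\frac{e^{-t}}{1+\sigma_t}\one_{\{\sigma_t>0\}}\Big)
\]
has $\int\theta^2dt\le1/4$ and $V(\theta)<\infty$, so it is tame. Letting
$j\to\infty$ in \eqref{nec} gives $V(\theta')\le4n/c(\nu_n)$. Hence
$\ell<\infty$. \qed

\subsection{Proof of Theorem \ref{thm:unique}}
By Theorem \ref{thm:main}, $\ell<\infty$. From now on $\theta$ is the maximizer.

Let $h_n$ be the map associated with $\nu_n$. Since $\nu_n\to\nu$, we have
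$h_n\to h$ a.e.\ and $\zeta h_n(\zeta)\ge\zeta h_n(0)\ge-C|\zeta|$. Fatou's lemma
gives $\liminf c(\nu_n)\ge c(\nu)$. So \eqref{nec} yields
\begin{equation}\label{lb}
\E[\Pi_T(X)]\ge\ell\,c(\nu).
\end{equation}
This proves the theorem when $c(\nu)=\infty$, and we now assume $c(\nu)<\infty$.

\subsubsection{A bound for price martingales}
\begin{lemma}\label{lem:upper}
Let $\bH$ satisfy the usual conditions, with $\cG_t\subset\cH_t\subset\cF_t$. Let
$P_t=\E[\tv\mid\cH_t]$, and let $\eta_t^2\,dt$, $\eta\ge0$, be the absolutely
continuous part of $d[P]^c$. Then
\[
\E\int_0^\infty\sigma_t\eta_t\,dt\le\ell\,c(\nu).
\]
Suppose that equality holds. Then $P=R_\xi(\Sigma,\xi)$ on $[0,T)$ for a
continuous process $\xi$ which, given $\cG_\infty$, is centered Gaussian with
independent increments and variance $1-\Sigma$. Moreover, on $\{t<T\}$ the law of
$\tv$ given $\cH_t$, or given $\bar\cH_t$, is $h_\sharp N(\xi_t,\Sigma_t)$.
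\end{lemma}

\begin{proof}
\emph{Step 1: conditioning on all public information.} Extend the space by an
independent Brownian motion $B'$, and adjoin it to $\bH$ and $\bF$. This does not
change $P$. Let $L$ be a bounded $\bG$-martingale and let $f(\tv)$ be integrable.
Since $L$ is an $\bF$-martingale,
\[
\E[f(\tv)L_\infty\mid\cH_t]=L_t\,\E[f(\tv)\mid\cH_t].
\]
It follows that $\E[f(\tv)\mid\bar\cH_t]=\E[f(\tv)\mid\cH_t]$. It also follows
that $PL$ is an $\bH$-martingale. By localization, $[P,L]=0$ for every continuous
$\bG$-local martingale $L$.

Choose $\eta$ predictable and equal to zero on a Lebesgue-null set that carries
the singular part of $d[P]^c$. With $P^c$ the continuous martingale part of $P$
in $\bH$, put
\[
\hat B=\int\one_{\{\eta>0\}}\eta^{-1}\,dP^c+\int\one_{\{\eta=0\}}\,dB' .
\]
This is an $\bH$-Brownian motion, and $d[P,\hat B]=\eta\,dt$. For a bounded
$\bG$-martingale $L$ we have $[\hat B,L]=[\hat B,L^c]=0$, so $\hat BL$ is an
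$\bH$-martingale. Hence $\hat B$ is an $\bar\bH$-martingale, and thus an
$\bar\bH$-Brownian motion. The $\bH$-adapted process $\xi=\int\theta\,d\hat B$
therefore has the conditional law stated in the lemma.

\emph{Step 2: the inequality.} Fix $u<1$. On $[0,\Gamma_u]$ consider
\[
\bar K_t=\E[\phi^c(\tv)\mid\bar\cH_t]-P_t\xi_t+R(\Sigma_t,\xi_t)
=\E[k(\Sigma_t,\xi_t)\mid\bar\cH_t]\ge0 .
\]
The processes $\E[\phi^c(\tv)\mid\bar\cH_t]$, $R(\Sigma,\xi)$ and
$P\xi-\int\theta\eta\,dt$ are $\bar\bH$-local martingales. So
$\bar K+\int\theta\eta\,dt$ is a nonnegative $\bar\bH$-local martingale, and
$\E[\bar K_0\mid\cG_\infty]=c(\nu)$. Thus, on $\{\Gamma_u<\infty\}$,
\[
\E\Big[k(1-u,\xi_{\Gamma_u})+\int_0^{\Gamma_u}\theta_t\eta_t\,dt\,\Big|\,
\cG_\infty\Big]\le c(\nu).
\]
Multiply by $M_{\Gamma_u}$ and take expectations. Since $M^{\Gamma_u}$ is a
uniformly integrable $\bH$-martingale and $M\theta=\sigma$, we get
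\begin{equation}\label{gap}
\E\big[M_{\Gamma_u}k(1-u,\xi_{\Gamma_u})\big]
+\E\int_0^{\Gamma_u}\sigma_t\eta_t\,dt\le\ell\,c(\nu).
\end{equation}
Letting $u\uparrow1$ proves the inequality.

\emph{Step 3: the case of equality.} In this case the first term in \eqref{gap}
tends to $0$. Let $d\mathbb Q_u=\ell^{-1}M_{\Gamma_u}d\P$ and
$\zeta_u=\xi_{\Gamma_u}+\sqrt{1-u}\,\zeta'$, where $\zeta'$ is a further
independent standard normal variable. The density of $\mathbb Q_u$ is
$\cG_\infty$-measurable and vanishes on $\{\Gamma_u\ge T\}$. So, under
$\mathbb Q_u$, $\tv$ has law $\nu$ and $\zeta_u$ is standard normal, and
\[
\E^{\mathbb Q_u}\big[\phi^c(\tv)-\tv\zeta_u+\phi(\zeta_u)\big]\longrightarrow0 .
\]
The function $\phi^c(v)-vz+\phi(z)$ is nonnegative and lower semicontinuous. It
vanishes only if $h(z-)\le v\le h(z)$. The laws of $(\tv,\zeta_u)$ are tight, so
they converge to the law of $(h(\zeta),\zeta)$. As $h$ has at most countably many
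discontinuities,
\[
\eps_u:=\E^{\mathbb Q_u}\big|f(\tv)-f(h(\zeta_u))\big|\longrightarrow0
\]
for every bounded continuous $f$.

Fix $t$, and consider the $\cH_t$-measurable variable
\[
\delta=\E[f(\tv)\mid\cH_t]-\int f\circ h\;dN(\xi_t,\Sigma_t).
\]
On $\{t\le\Gamma_u<\infty\}$ it equals
$\E[f(\tv)-f(h(\zeta_u))\mid\bar\cH_t]$. Therefore
\[
\E\big[M_t|\delta|\,\one_{\{t\le\Gamma_u\}}\big]
=\E\big[M_{\Gamma_u}|\delta|\,\one_{\{t\le\Gamma_u\}}\big]\le\ell\,\eps_u .
\]
Letting $u\uparrow1$ gives $\delta=0$ on $\{t<T\}$. This identifies the
conditional law of $\tv$, and hence $P_t=R_\xi(\Sigma_t,\xi_t)$. Since
$R_\xi(s,\cdot)$ is strictly increasing, $\xi$ is a function of $(P,\Sigma)$ on
$[0,T)$. So the conclusions hold for the original filtration as well.
\end{proof}

\subsubsection{The profit and the law of the price}
Take $\bH=\bF^m$, and extend $P$ beyond $T$ as the martingale
$\E[\tv\mid\cH_t]$. The process $Y$ is an $\bH$-semimartingale by Stricker's
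theorem. Brackets, and integrals of left-continuous processes, are limits of
Riemann sums, so they are the same in $\bH$ and in $\bF$.

On $[0,T)$, write $X=Y-Z$. The Kunita--Watanabe inequality gives
$d[P,Z]\le\sigma\eta\,dt$. After an integration by parts we find
\[
\Pi_{t\wedge T}(X)\le(\tv-P_t)Y_t+\int_0^tY_{s-}\,dP_s
-\int_0^t(\tv-P_{s-})\,dZ_s+\int_0^t\sigma_s\eta_s\,ds .
\]
This holds for all $t<\infty$. Indeed, the first two terms on the right add up to
$\int_0^t(\tv-P_-)\,dY-[P,Y]_t$, so the right-hand side does not jump at $T$ and
is constant afterwards.

Evaluate the inequality at the $\bH$-stopping time
$S_n=n\wedge\inf\{t:|Y_t|+|P_t|+A_t\ge n\}$. The two stochastic integrals are
then integrable with mean zero. The last term is integrable by Lemma
\ref{lem:upper}. By admissibility, the negative part of $(\tv-P_{S_n})Y_{S_n}$ is
therefore integrable. Since $\E[\tv-P_{S_n}\mid\cH_{S_n}]=0$, its positive and
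negative parts have the same mean. Fatou's lemma, \eqref{lb} and Lemma
\ref{lem:upper} now give
\[
\ell\,c(\nu)\le\E[\Pi_T(X)]\le\E\int_0^\infty\sigma_t\eta_t\,dt\le\ell\,c(\nu).
\]
So $\E[\Pi_T(X)]=\ell\,c(\nu)$, and equality holds in Lemma \ref{lem:upper}. That
lemma determines the law of $(\tv,(\xi_s)_{s\le t})$ given $\cG_\infty$ on
$\{t<T\}$. By Lemma \ref{lem:hide} it is the law of
$(\tv,(\xi^*_s)_{s\le t})$. This proves (1).

\subsubsection{The pricing rule}\label{su:rule}
No $\fP$-admissible strategy earns more than $\ell\,c(\nu)$ in expectation. So,
for every $D$ as in Lemma \ref{lem:lower},
\begin{equation}\label{minty}
\E\int_0^T\big(P^*_t-\fP_t(Y^*+D)\big)\,dD_t\le0 .
\end{equation}
Here we have replaced $\tv$ by $P^*_t=\E[\tv\mid\cK_t]$.

Fix $n$, times $t_0<t_1$, and a bounded $\cF^{m*}_{t_0}$-measurable $\gamma$. Put
$q_t=e^{-t}\min(\sigma_t,1)$ and
$dQ_t=\gamma q_t\one_{(t_0,t_1]}(t)\,dt$, $Q_0=0$. Let $F_t(y)$ be the indicator
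that $|\fP_s(y)|\le n$ for $s=t$ and for all rational $s<t$. For $\eps>0$, take
\[
D=\eps\int_0^\cdot F_t(Y^*+\eps Q)\,dQ_t .
\]
The price $\fP(Y^*+\eps Q)$ is c\`adl\`ag on $[0,T)$, so $F_t(Y^*+\eps Q)$ is
nonincreasing in $t$. As long as it equals $1$, we have $D=\eps Q$. Thus $D$
satisfies the hypotheses of Lemma \ref{lem:lower}, and \eqref{minty} becomes
\begin{equation}\label{minty2}
\E\int_0^T\big(P^*_t-\fP_t(Y^*+\eps Q)\big)F_t(Y^*+\eps Q)\,dQ_t\le0 .
\end{equation}

Given $\cK_{t_0}$, the increments of $Y^*$ after $t_0$ form a Gaussian process
with independent increments and variance $A-A_{t_0}$. The path $Q$ is a fixed
Cameron--Martin direction for this process, since $\int(q/\sigma)^2dt\le1$. It
follows that $\Psi(\omega,Y^*+\eps Q)\to\Psi(\omega,Y^*)$ in probability as
$\eps\to0$, for every bounded $\cG_\infty\otimes\mathcal D_\infty$-measurable
$\Psi$. Indeed, conditionally on $\cK_{t_0}$ this is clear for continuous $\Psi$,
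and it extends by density because the Cameron--Martin densities are bounded in
$L^2$.

Apply this to $F_t$ and $F_t\fP_t$, and let $\eps\downarrow0$ in \eqref{minty2}.
Since $\gamma$ may be replaced by $-\gamma$, we obtain
\[
\E\Big[\gamma\int_{t_0}^{t_1}\big(P^*_t-\fP_t(Y^*)\big)F_t(Y^*)\,q_t\,dt\Big]=0 .
\]
The processes $\gamma\one_{(t_0,t_1]}$ generate the predictable $\sigma$-field of
$\bF^{m*}$, and $n$ is arbitrary. Hence $\fP(Y^*)=\fP^*(Y^*)$, $dA\,d\P$-a.e.

Given $\cG_\infty$, $Y^*$ has the law of $Z$. Let $X'$ be regular, and stop it at
the times $S_n$ of subsection \ref{su:girs}. The joint law of the resulting order
flow with $\cG_\infty$ is equivalent to that of $Z$ with $\cG_\infty$. Both
pricing rules are nonanticipative, so they agree a.e.\ along $X'+Z$ before
$S_n\wedge T$. Letting $n\to\infty$ proves (2).

\subsubsection{Conditional profits and the order flow}
By (2), $X^*$ earns the same wealth against $\fP$ as against $\fP^*$. It is
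therefore $\fP$-admissible, and $J(\tv)\ge\ell\,k(1,0)$. Both sides have the
finite mean $\ell\,c(\nu)$, so they are equal. This proves (3).

Finally, let $X$ be regular. By (1) and (2),
$R_\xi(\Sigma,\xi)=R_\xi(\Sigma,\int\lambda\,dY)$, and so
$\xi=\int\lambda\,dY$, $dA\,d\P$-a.e. Both processes are continuous and are
constant wherever $A$ is, so they coincide on $[0,T)$. Thus $Y=\int M\,d\xi$,
just as $Y^*=\int M\,d\xi^*$, and (4) follows from (1). \qed

\end{document}
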